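# Exact Ceilings for Reliable Self-Evolution: When a Retention Gate Forces Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-evolving agent can be required to show, before each harness update, that its gains on failed tasks outweigh its changes on retained tasks. Cai et al. (2026) prove that such updates accumulate, and give a performance ceiling that tends to one as the retention tolerance and evaluation error vanish. We ask where a sequence of these updates can actually lead, and answer the question for pass/fail rewards. If any first update can be certified, every agent with higher expected reward can be reached. However, the route may have to break tasks and later repair them. For Two-Gate validation, we determine the exact ceiling for every allowance of total regression and for every number of updates. Without regression, perfect reward can be approached if and only if retrying a failed task succeeds with probability at most one half. For a family of agents with failure rate $u$, halving that rate requires constant total regression, order $1/u$ updates, and order $u^{-4}\log(1/u)$ fresh validation tasks. A direct comparison needs no regression, one update, and $O(1/u)$ tasks.

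## 1 Introduction

An agent that edits its own prompts, tools, and code may repair some tasks while damaging others. Cai et al. (2026) address this risk by separating the tasks on which the current agent fails from those on which it succeeds. Their Two-Gate rule adopts a candidate when its contribution on failed tasks exceeds its absolute change on retained tasks. Their Measured-margin rule counts only decreases on retained tasks. Both rules guarantee improvement with high probability. The Two-Gate ceiling that they derive depends on the retention tolerance and the evaluation error.

These results leave a natural question open: starting from a given agent, which agents can a sequence of validated updates reach, and how much must be forgotten on the way? The question is not settled by one-step analysis, because the failed and retained tasks are redefined after each adoption. A task that usually succeeds counts mostly as retained, so Two-Gate penalizes improving it. If an earlier update breaks that task completely, repairing it earns full credit.

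We show that this mechanism determines the long-run behavior of the rules. We first characterize the reachable agents under both rules and the least regression needed to reach each one. We then compute the Two-Gate ceiling under limited regression, under a limited number of updates, and in the limit of gradual updates. These ceilings persist with exact evaluation and an unrestricted generator. Finally, we give matching bounds on the validation cost of an entire evolution, and a modified condition under which detours confer no advantage.

For example, consider an agent that always fails on 0.1% of tasks and succeeds with probability 0.99 on each remaining task. Its reward is 0.9890. Without regression, its Two-Gate ceiling is 0.9910. Approaching reward one requires at least 170 updates, and performance must fall at some point on more than 43% of all tasks.

## 2 Certified Evolution with Pass/Fail Rewards

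### 2.1 Evolution Process

Tasks are drawn from a fixed distribution $\mu$. Rewards are binary, and the failure detector flags exactly the outputs with reward zero. An agent is described by its *profile* $p$, where $p(t)\in[0,1]$ is its success probability on task $t$. Its reward is $J(p)=\mathbb Ep$ and its failure rate is $Z=1-J(p)$. The initial agent satisfies $0<J(p)<1$.

The failure-task and retained-task distributions have densities $(1-p)/Z$ and $p/(1-Z)$ with respect to $\mu$. For a candidate $q$, write $d=q-p$, with positive and negative parts $d_+$ and $d_-$. The failure-task contribution $L$, retained-task change $D_R$, and retained-task decrease $D_R^-$ of Cai et al. satisfy

$$L=\mathbb E[(1-p)d],\qquad (1-Z)D_R=\mathbb E[p|d|],\qquad (1-Z)D_R^-=\mathbb E[p\,d_-].$$

Two-Gate certifies that $M_2:=L-(1-Z)D_R$ is positive. Measured-margin certifies that $M_1:=L-(1-Z)D_R^-$ is positive. For $\theta\in\{1,2\}$, these *margins* take the form

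$$M_\theta(p,q)=\mathbb E\,g_\theta(p,q),\qquad g_\theta(a,b):=b-a-\theta a(b-a)_+. \tag{1}$$

We call $\theta a(b-a)_+$ the *discount* on a move from $a$ to $b$. Note that $|g_\theta(a,b)|\le|b-a|$.

**Definition 1 (Certified chain).** Profiles $p=p_0,p_1,\dots,p_K$ form a *$\theta$-certified chain* if $M_\theta(p_{k-1},p_k)>0$ for every $k$. The *regression* of a sequence of profiles is

$$\mathcal R:=\sum_{k=1}^K\mathbb E(p_{k-1}-p_k)_+ .$$

The accumulated task-performance change of Cai et al. is $\mathcal V_K=\sum_k\mathbb E|p_k-p_{k-1}|=J(p_K)-J(p)+2\mathcal R$.

Whenever the error bounds of their finite-data rules hold, the adopted agents form a certified chain. Our impossibility results therefore apply on that event, whatever the thresholds and budget. Conversely, an update with $M_2>0$ admits thresholds $\delta>D_R$ and $\tau<L$ with $\tau>(1-Z)\delta$, so Two-Gate accepts it under sufficiently precise evaluation. The same holds for $M_1$ and Measured-margin.

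Our constructions use the following assumption. The upper bounds on reward and lower bounds on regression do not need it.

**Assumption 1 (Divisible tasks and unrestricted modifications).** The distribution $\mu$ is atomless, and every measurable profile is available as a candidate.

### 2.2 What the Validation Statistics Can Certify

The discount cannot be removed by making better use of the same statistics.

**Proposition 1 (The margin is the worst-case gain).** *Under Assumption 1, for every pair $(p,q)$ there is a pair $(p',q')$ with the same $(Z,L,D_R)$ and $J(q')-J(p')=M_2(p,q)$. The same holds for $(Z,L,D_R^-)$ and $M_1$.*

Thus every rule that guarantees improvement from $(Z,L,D_R)$ alone produces 2-certified chains. Appendix B gives the proof.

## 3 Where Certified Evolution Can Lead

Consider a nonempty certified chain from $p$ to $q$, and let $m(t)=\min_kp_k(t)$. Every upward move on task $t$ starts at or above $m(t)$, and these moves total at least $(q-p)_+(t)$. Summing Eq. (1) gives

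$$J(q)-J(p)>\theta\,\mathbb E[m(q-p)_+],\qquad \mathcal R\ge\mathbb E(p-m). \tag{2}$$

A chain can therefore reduce its discount by first lowering the tasks it will improve. Eq. (2) turns out to be the only constraint, apart from the existence of a first update.

**Theorem 1 (Reachable agents and least regression).** *Under Assumption 1, a nonempty $\theta$-certified chain from $p$ to $q$ exists if and only if $J(q)>J(p)$ and $\mu(p<1/\theta)>0$. In that case, over all such chains,*

$$\inf\mathcal R=\inf\Bigl\{\mathbb E(p-m):\ 0\le m\le\min(p,q),\ \ \theta\,\mathbb E[m(q-p)_+]\le J(q)-J(p)\Bigr\}. \tag{3}$$

*Both statements remain true if every update must also satisfy $D_R\le\delta$, for any fixed $\delta>0$.*

Once evolution can start, neither rule restricts the final agent beyond requiring higher reward. The intermediate agents are also simple. Outside an arbitrarily small set of tasks, they route each task to the initial harness, the target harness, or a stub that fails. Appendix B gives the proof.

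## 4 Exact Performance Ceilings

We now consider Two-Gate. Let $\sigma:=\mu(p<1/2)$. If $\sigma=0$, no candidate is certified, so assume $\sigma>0$.

Let $\bar p:[0,1]\to[0,1]$ be the nondecreasing rearrangement of $p$, which ranks tasks from hardest to easiest. Put $h(a)=2a(1-a)$, the discount for raising a task from $a$ to one. Define

$$S(x)=\int_0^x\bar p,\qquad F(x)=\int_0^x(1-\bar p),\qquad H(x)=\int_0^xh(\bar p).$$

For the hardest fraction $x$ of tasks, these are the current reward, the available gain, and the discount on taking that gain directly. For $b,s\ge0$, let

$$S^{-1}(b)=\max\{x\in[0,1]:S(x)\le b\},\qquad \Gamma(s)=\max\{F(y):y\in[0,1],\ H(y)-F(y)\le s\}.$$

Here $\Gamma(s)$ is the largest gain that covers its own discount when an amount $s$ of discount is avoided. Appendix C proves the results of Sections 4.1–4.3.

### 4.1 Limited Regression

Let $J^{\mathrm{reg}}(B)$ be the supremum of the final reward over 2-certified chains from $p$ with $\mathcal R\le B$.

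**Theorem 2 (Ceiling under a regression allowance).** *Under Assumption 1, for every $B\ge0$,*

$$J^{\mathrm{reg}}(B)=J(p)+\Gamma\bigl(H(S^{-1}(B))\bigr).$$

*In particular, $J^{\mathrm{reg}}(0)=1$ if and only if $\mathbb E[p(1-p)]/\mathbb E[1-p]\le1/2$.*

The last ratio is the probability that a second run succeeds, given that the first run on the same task failed. It can be estimated from the initial agent alone. When it exceeds one half, every route toward perfect reward must regress.

### 4.2 A Limited Number of Updates

Let $J^{\mathrm{upd}}(K)$ be the supremum of the final reward over 2-certified chains from $p$ with at most $K$ updates. For $x\in[0,\sigma]$, define

$$x_1=x,\qquad x_{k+1}=S^{-1}\bigl(x_k-H(x)\bigr). \tag{4}$$

Since $H(x)\le F(x)=x-S(x)$ on $[0,\sigma]$, this sequence is well defined and nondecreasing.

**Theorem 3 (Ceiling after $K$ updates).** *Under Assumption 1, for every $K\ge1$,*

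$$J^{\mathrm{upd}}(K)=J(p)+\sup_{0\le x\le\sigma}\Gamma\bigl(H(x_K)-H(x)\bigr).$$

The extremal evolution moves through tasks in order of difficulty. Each update repairs one block and spends the resulting margin on breaking the next. The last update spends its margin on direct improvements instead. Eq. (4) gives the block boundaries.

**Corollary 1 (An agent with occasional failures).** *Under Assumption 1, let $p=0$ on a set of mass $\sigma\in(0,1)$ and $p=1-\nu$ elsewhere, with $0<\nu<1/2$. Then*

$$J^{\mathrm{reg}}(B)=\min\Bigl\{1,\ J(p)+\frac{2\sigma(1-\nu)+2\nu B}{1-2\nu}\Bigr\},\qquad J^{\mathrm{upd}}(K)=\min\Bigl\{1,\ J(p)+\frac{2\sigma(1-\nu)^{2-K}}{1-2\nu}\Bigr\}.$$

The introductory example has $\sigma=0.001$ and $\nu=0.01$. Its two ceilings equal one exactly when $B\ge0.43951$ and $K\ge170$, respectively. Simply repairing the always-failing tasks is a certified update, but it ends evolution permanently, because no task remains below one half.

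### 4.3 Gradual Updates

Call a chain *$\eta$-gradual* if no update changes any task's success probability by more than $\eta>0$. Sending a random fraction $\eta$ of traffic to a new harness is such an update. Let $J^{\mathrm{grad}}(\eta)$ be the corresponding ceiling, with no limit on length or regression.

**Theorem 4 (Ceiling under gradual updates).** *Every $\eta$-gradual 2-certified chain satisfies*

$$\mathbb E[p_K(1-p_K)]\ge\mathbb E[p(1-p)]-2\eta. \tag{5}$$

*There is a unique $c\in(1/2,1]$ with $\mathbb E\,h(\max(p,c))=\mathbb E\,h(p)$. Under Assumption 1,*

$$\mathbb E\max(p,c)\le J^{\mathrm{grad}}(\eta)\le\mathbb E\max(p,c)+\frac{2\eta}{2c-1}.$$

Gradual Two-Gate evolution thus cannot appreciably reduce run-to-run variance. Jensen's inequality and Eq. (5) give

$$J(p_K)\le\tfrac12+\sqrt{\tfrac14-\mathbb E[p(1-p)]+2\eta}.$$

Kansal (2026) reports a mean per-task $p(1-p)$ of 0.127 for an agent with pass rate 64.3%. Taking that estimate as exact, this bound tends to about 0.851 as $\eta\to0$.

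### 4.4 The Cost of Halving the Failure Rate

Take the agent of Corollary 1 with $\nu\le0.01$ and $\sigma=\nu/10$. Its failure rate $u$ lies in $[\nu,1.1\nu]$. The corollary shows that halving $u$ requires regression bounded away from zero and order $1/u$ updates. We now count validation tasks.

A *level-$\beta$ Two-Gate protocol* proceeds in rounds. In round $k$, a candidate is chosen using the entire history. A validator draws fresh i.i.d. tasks, stops according to its observations, and decides whether to adopt. It may run both agents without limit and may even be told both profiles. For every history, and every distribution of the fresh tasks under which $M_2\le0$, it must adopt with probability at most $\beta_k$. The $\beta_k$ are deterministic and sum to at most $\beta$. Let $N$ be the total number of tasks drawn.

**Theorem 5 (Validation cost of an evolution).** *Under Assumption 1, let $0<\beta\le1/8$. Over all level-$\beta$ Two-Gate protocols that bring this agent to reward at least $1-u/2$ with probability at least $1/2$,*

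$$\inf\mathbb E N=\Theta\Bigl(u^{-4}\log\frac1{u\beta}\Bigr),$$

*with absolute constants.*

The lower bound allows any adaptive choice of intermediate agents. By contrast, a test of $J(q)>J(p)$ validates the perfect candidate with $O(u^{-1}\log(1/\beta))$ tasks in expectation. Appendix D proves both statements.

## 5 A Validation Condition That Composes

Measured-margin certifies every regression-free improvement, so it escapes the ceilings above. By Theorem 1, however, every improving candidate that it rejects can be reached by a detour. Weighting losses more heavily prevents this. For $\kappa\ge1$, define

$$M^{\kappa}(p,q):=\mathbb E[(1-p)d_+]-\kappa\,\mathbb E d_- .$$

The choice $\kappa=1$ gives the Measured-margin quantity $M_1$.

**Proposition 2 (Loss weight needed for transitivity).** *The condition $M^\kappa>0$ accepts every regression-free improvement. If $\kappa>1$, its chains satisfy $\mathcal V_K\le\frac{\kappa+1}{\kappa-1}\bigl(J(p_K)-J(p)\bigr)$. Under Assumption 1, the condition is transitive if and only if $\kappa\ge2$.*

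With $\kappa=2$, the final agent of any nonempty chain would also pass against the initial agent, and accumulated change is at most three times the gain. Appendix E gives the proof.

## 6 Related Work

**Reliable harness self-evolution.** The decomposition, both validation rules, and $\mathcal V_K$ are due to Cai et al. (2026). Their Corollary 2 is a necessary condition for one further update at a fixed tolerance and evaluation error. Theorems 2–4 identify the ceilings that remain when both restrictions are lifted. Their Proposition 1 bounds $\mathcal V_K$ from above, whereas Theorem 1 gives its infimum for each destination. Their Theorem 5 requires order $1/u$ candidate runs for one test of improvement. Our Theorem 5 concerns a whole evolution that must certify the Two-Gate condition.

**Regression and stalled evolution.** Yu et al. (2026) study capability erosion in self-evolving agents, and Wei et al. (2026) bound forgetting by summing per-step regression budgets. Xia et al. (2026) note that the recovery-to-regression ratio needed for a gain grows with baseline success. RSIBench (2026) reports runs in which a regression veto blocks many later candidates. We know of no earlier characterization of the agents reachable under the rules of Cai et al., or of the regression those rules require.

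**Chains of pairwise approvals.** That a sequence of approved steps can reach a rejected alternative is a classical theme, notably in McKelvey's (1976) theorem on majority voting. Munro and Sugden (2003) and Sagi (2006) study conditions that exclude related effects for preferences that depend on the status quo. Proposition 2 is in that spirit. Our proofs use standard tools: Lyapunov convexity, the bathtub principle (Lieb and Loss, 2001), sequential change of measure (Kaufmann et al., 2016), and testing by betting (Waudby-Smith and Ramdas, 2024).

## 7 Limitations

The exact formulas concern binary rewards, an exact detector, and a fixed task distribution. For a detector that flags task $t$ with probability $\psi(t)\le1-p(t)$, the margin is $\mathbb E[d-\theta(1-\psi)d_+]\le M_\theta$. The upper bounds on reward therefore survive missed failures, but false alarms are not covered.

Attainability uses Assumption 1 and thresholds chosen separately for each update. A finite task suite, a restricted generator, or fixed thresholds may give lower ceilings. We do not claim that existing generators discover the detours. Theorem 5 requires fresh validation data in each round.

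## 8 Conclusion and Future Work

Under Two-Gate validation, the initial distribution of success probabilities determines how far an agent can evolve with given regression or a given number of updates. When most failures disappear on a retry, approaching perfect reward requires breaking tasks that already work. Counting only decreases removes this ceiling, and weighting losses at least twice also removes the benefit of detours. Exact ceilings for finite task suites, and under simultaneous limits on regression and length, remain open.

## References

- Cai, Q., Zhang, Y., Nie, J., Ran, M., Zheng, H., Song, J., Tian, X., Guo, Y., and Xue, W. (2026). A theory of reliable self-evolution for agent harnesses. arXiv:2609.08175.
- Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* 1.
- Kansal, T. (2026). Did my change break the agent? How often single-run testing gets it wrong. arXiv:2612.45641.
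- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Lieb, E. H., and Loss, M. (2001). *Analysis*, 2nd ed. American Mathematical Society.
- McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory* 12.
- Munro, A., and Sugden, R. (2003). On the theory of reference-dependent preferences. *Journal of Economic Behavior & Organization* 50.
- RSIBench (2026). RSIBench: Can AI agents improve their own harnesses? arXiv:2612.41450.
- Sagi, J. S. (2006). Anchored preference relations. *Journal of Economic Theory* 130.
- Waudby-Smith, I., and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B* 86.
- Wei, C., et al. (2026). Self-evolving agent harness. arXiv:2610.18813.
- Xia, T., et al. (2026). TransHarness: From benchmark overfitting to transferable harness evolution. arXiv:2611.33757.
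- Yu, Y., et al. (2026). Do self-evolving agents forget? Capability degradation and preservation in lifelong LLM agent adaptation. arXiv:2605.09315.

## Appendix A: Rearrangement and Scheduling

We use Lyapunov's theorem in the form of Dvoretzky et al. (1951). If $\mu$ is atomless, $f_1,\dots,f_n$ are integrable, and finitely many measurable weights $w_i\ge0$ sum to one, then there is a partition $(E_i)$ with $\mathbb E[f_j\mathbf 1_{E_i}]=\mathbb E[f_jw_i]$ for all $i,j$.

Atomlessness also lets us break ties in $p$. Each task then has a *rank*, uniform on $[0,1]$, with $p=\bar p(\text{rank})$ almost everywhere.

**Lemma 1 (Bathtub inequalities).** *For any task distribution and any measurable $w$ with values in $[0,1]$:*

1. *If $\mathbb E[pw]\le b$ and $x=S^{-1}(b)$, then $\mathbb Ew\le x$ and $\mathbb E[h(p)w]\le H(x)$.*
2. *If $\mathbb E[(1-p)w]=F(y)$, then $\mathbb E[h(p)w]\ge H(y)$.*
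3. *If $w=0$ on $\{p\ge1/2\}$, then $\mathbb E[h(p)w]\ge H(\mathbb Ew)$.*

*Proof.* Fix $z\in[0,1]$ and put $a=\bar p(z)$. If a continuous $\varphi$ is nonpositive on $[0,a]$ and nonnegative on $[a,1]$, then

$$\mathbb E[\varphi(p)w]\ge-\mathbb E[\varphi(p)_-]=\int_0^z\varphi(\bar p).$$

For part 1, the choice $z=\mathbb Ew$ and $\varphi(s)=s-a$ gives $S(\mathbb Ew)\le b$. Next take $z=x$ and $\varphi(s)=2(1-a)s-h(s)$, and use $\mathbb E[pw]\le\min(b,S(1))=S(x)$.

For part 2, take $z=y$ and $\varphi(s)=h(s)-2a(1-s)$.

For part 3, take $z=\mathbb Ew\le\sigma$ and $\varphi(s)=h(\min(s,\frac12))-h(\min(a,\frac12))$. ∎

The next lemma turns a positive total margin into a positive margin at every update.

**Lemma 2 (Rescheduling).** *Under Assumption 1, let $f_0,\dots,f_n$ be profiles with $n\ge2$, and put $c_j=g_\theta(f_{j-1},f_j)$. Suppose that $C:=\sum_j\mathbb Ec_j>0$ and that both $\{c_1>0\}$ and $\{c_n>0\}$ have positive mass. For every $\zeta>0$, there is a $\theta$-certified chain from $f_0$ to $f_n$ in which each task $t$ passes through $f_0(t),\dots,f_n(t)$ in order, with pauses, and each update changes a set of mass at most $\zeta$.*

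*Proof.* Choose $\rho\in(0,1)$ with $n(\rho^{-n}-1)\le C/4$ and $n(1-\rho)\le\zeta/2$. Choose disjoint sets $G\subseteq\{c_1>0\}$ and $G'\subseteq\{c_n>0\}$, each of positive mass, with total mass

$$s<\min\{C/(4n),\ \zeta/2,\ C\rho^n(1-\rho)/4\}.$$

Split each into $n-1$ parts of positive mass. Let $\alpha>0$ be the least of the integrals of $c_1$ over the parts of $G$ and of $c_n$ over the parts of $G'$.

Choose an integer $I\ge n$ so large that $n\rho^{I-n}<\alpha$ and $\sum_{|i|\le I}\rho^{|i|}\ge1/(1-\rho)$. For $|i|\le I$, let $z_i$ be proportional to $\rho^{|i|}$, with sum one. Then $(1-\rho)/2\le z_0\le1-\rho$.

Let $\bar c_j$ be the integral of $c_j$ outside $G\cup G'$, so that $|\bar c_j|\le1$ and $\sum_j\bar c_j\ge3C/4$. By Lyapunov's theorem, partition that complement into sets $E_i$ with $\mu(E_i)\le z_i$ and $\mathbb E[c_j\mathbf 1_{E_i}]=z_i\bar c_j$.

Index updates by times $1-I,\dots,I+n$, and schedule the moves as follows.

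- The set $E_i$ makes move $j$ at time $i+j$.
- The parts of $G$ make move 1 at the first $n-1$ times, one part per time. All of $G$ makes move $j\ge2$ at time $j$.
- All of $G'$ makes move $j<n$ at time $j$. Its parts make move $n$ at the last $n-1$ times, one part per time.

At the first and last $n-1$ times, the margin is at least $\alpha-n\rho^{I-n}>0$. At every other time $k$, all of $k-1,\dots,k-n$ lie in $[-I,I]$, and the sets $E_i$ contribute

$$\sum_j\bar c_jz_{k-j}\ge z_{k-1}\bigl(3C/4-n(\rho^{-n}-1)\bigr)\ge Cz_{k-1}/2>0.$$

Among these times, $G\cup G'$ moves only when $1\le k\le n$. It then contributes at least $-s$, while $Cz_{k-1}/2\ge C\rho^n(1-\rho)/4>s$. Finally, each update changes mass at most $nz_0+s\le\zeta$. ∎

Rescheduling preserves regression and the size of every per-task move.

**Lemma 3 (Nonnegative margins suffice).** *Under Assumption 1, let $\sigma>0$, $\epsilon\in(0,1)$, and let $f_0=p,f_1,\dots,f_n$ be profiles.*

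1. *If every $M_2(f_{j-1},f_j)$ is nonnegative, some 2-certified chain of length $n$ from $p$ ends with reward at least $J(f_n)-\epsilon$.*
2. *If $n\ge2$ and these margins have nonnegative sum, some 2-certified chain from $p$ ends with at least that reward and has no more regression than $(f_j)$. It can be taken $\eta$-gradual if $(f_j)$ is.*

*Proof.* Apply Lyapunov's theorem with constant weights $1-\epsilon,\epsilon/n,\dots,\epsilon/n$ to the functions $g_2(f_{j-1},f_j)$, $f_n$, and $\mathbf 1_{\{p<1/2\}}$. This gives sets $E_0,\dots,E_n$. Follow $(f_j)$ on $E_0$. For $j\ge1$, raise $E_j\cap\{p<1/2\}$ by $\min(\eta,1/2)$ at step $j$, taking $\eta=1$ if none is specified. Make no other changes.

Each new margin strictly exceeds $1-\epsilon$ times the old one. The final reward is at least $(1-\epsilon)J(f_n)$, and regression does not increase. This proves part 1. For part 2, the new sequence satisfies the hypotheses of Lemma 2. ∎

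## Appendix B: Certification and Reachable Agents

**Proof of Proposition 1.** Let $U=\{q>p\}$. By Lyapunov's theorem, choose $E\subseteq U$ with $\mu(E)=\mathbb E[p\mathbf 1_U]$ and $\mathbb E[d\mathbf 1_E]=\mathbb E[pd\mathbf 1_U]$. Define

$$(p',q')=\begin{cases}(p,q)&\text{outside }U,\\(0,d)&\text{on }U\setminus E,\\(1,\,1-(\theta-1)d)&\text{on }E.\end{cases}$$

Then $Z$ is unchanged, and $U$ still contributes $\mathbb E[(1-p)d\mathbf 1_U]$ to $L$. For $\theta=2$, it still contributes $\mathbb E[pd\mathbf 1_U]$ to $(1-Z)D_R$. For $\theta=1$, it still contributes zero to $D_R^-$. Its contribution to the true gain is now $\mathbb E[(1-\theta p)d\mathbf 1_U]$, so the total gain is $M_\theta(p,q)$. ∎

**Proof of Theorem 1.** If $p\ge1/\theta$ almost everywhere, then $g_\theta(p,\cdot)\le0$ and no update is certified. Eq. (2) gives the other necessary condition and the lower bound in Eq. (3).

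Conversely, take any $m$ feasible in Eq. (3); the choice $m=0$ always is. Replacing $m$ by $(1-\epsilon)m$ makes the last constraint strict and increases the objective by at most $\epsilon$. On $U=\{q>p\}$, apply Lyapunov's theorem with weight $1-m/p$, taken as zero where $p=0$. This gives $W\subseteq U$ with

$$\mathbb E[p\mathbf 1_W]=\mathbb E[(p-m)\mathbf 1_U],\qquad \mathbb E[pd\mathbf 1_{U\setminus W}]=\mathbb E[md_+].$$

Choose sets $G\subseteq\{p<1/\theta\}$ and $G'\subseteq\{q>0\}$ of small positive mass. Starting from $p$, make three moves: raise $G$ to one, lower $W\cup G\cup G'$ to zero, and move to $q$.

The total margin is at least $J(q)-J(p)-\theta\mathbb E[md_+]-\mu(G)$, which is positive for small $G$. The first move has $g_\theta>0$ on $G$, and the last has $g_\theta>0$ on $G'$. Since $m\le q$, the regression is at most

$$\mathbb E[p\mathbf 1_W]+\mathbb Ed_-+\mu(G\cup G')\le\mathbb E(p-m)+\mu(G\cup G').$$

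Lemma 2 gives a certified chain with the same regression. Reward increases along it, so every update has $D_R\le\zeta/J(p)$. Take $\zeta=\delta J(p)$, and let $\epsilon$ and $\mu(G\cup G')$ tend to zero. ∎

## Appendix C: Performance Ceilings

**Proof of Theorem 2.** Let $x=S^{-1}(B)$. Consider a nonempty chain ending at $q$, with minimum profile $m$ and $\mathcal R\le B$. Put $w=(q-p)_+/(1-p)$ and $w'=(p-m)/p$, with $0/0=0$. Choose $y$ with $F(y)=\mathbb E(q-p)_+$. Pointwise,

$$2m(q-p)_+=h(p)w(1-w')\ge h(p)w-h(p)w'.$$

Since $\mathbb E[pw']=\mathbb E(p-m)\le B$, Eq. (2) and Lemma 1 give

$$F(y)\ge J(q)-J(p)>H(y)-H(x).$$

Hence the gain is at most $F(y)\le\Gamma(H(x))$. This argument uses only $\mathbb E(p-m)\le B$, so it also applies when the tasks that ever regress have mass at most $B$.

For attainability, let $y$ be the largest solution of $H(y)-F(y)\le H(x)$. Then $y\ge x$. Lower the ranks $[0,x]$ to zero, and then raise the ranks $[0,y]$ to one. The regression is $S(x)\le B$, and the total margin is $F(y)-H(y)+H(x)\ge0$. Apply Lemma 3(2).

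Finally, $H(S^{-1}(0))=0$, and $F(y)=F(1)$ implies $H(y)=H(1)$. Thus $J^{\mathrm{reg}}(0)=1$ exactly when $H(1)\le F(1)$. ∎

**Proof of Theorem 3.** *Attainability.* Fix $x\in[0,\sigma]$ and set $x_0=0$. Let $y$ be the largest solution of $H(y)-F(y)\le H(x_K)-H(x)$. Then $y\ge x_K$, because $H(x)\le F(x_K)$.

Update $k$ raises the ranks $(x_{k-1},x_k]$ to one. If $k<K$, it also lowers $(x_k,x_{k+1}]$ to zero. If $k=K$, it also raises $(x_K,y]$ to one.

For $1\le k<K$, the first $k$ margins sum to

$$x_k-S(x_{k+1})-H(x)=\bigl(x_k-H(x)-S(1)\bigr)_+ .$$

This is nonnegative and nondecreasing in $k$, so each of these margins is nonnegative. All $K$ margins sum to $F(y)-H(x)-H(y)+H(x_K)\ge0$. The last margin is therefore nonnegative if the earlier ones sum to zero. Otherwise $x_K=1$, and the last update only raises tasks from zero, so its margin is again nonnegative. The gain is $F(y)$, and Lemma 3(1) applies.

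*Reduction to three values.* The claimed bound is nondecreasing in $K$, so consider a chain with exactly $K$ updates. Attach independent uniform variables $\xi,\xi'$ on $[0,1]$ to each task. For a task with initial value $p$, define

$$\Phi(a)=p\,\mathbf 1\{\xi p\le a\}+(1-p)\,\mathbf 1\{\xi'(1-p)<a-p\}.$$

This map is nondecreasing, takes values in $\{0,p,1\}$, and fixes $p$. Its average over $\xi,\xi'$ is $a$. For $a\le b$, the product $\Phi(a)(\Phi(b)-\Phi(a))$ is nonzero only if $\Phi(a)=p$ and $\Phi(b)=1$. Its average is

$$\min(a,p)\bigl((b-p)_+-(a-p)_+\bigr)\le a(b-a).$$

Replacing each $p_k$ by $\Phi(p_k)$ therefore preserves rewards and does not decrease margins. It also preserves $S,F,H$. We may thus assume that $p_k\in\{0,p,1\}$ on every task.

*Upper bound.* Classify tasks by their first move.

- $U$ contains those with $p<1/2$ whose first move is upward.
- $U'$ contains those with $p\ge1/2$ whose first move is upward.
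- $W_k$ contains those whose first move is downward and occurs before update $k$.

Put $E_k=U\cup W_k$ and $x=\mu(U)\le\sigma$. Lemma 1(3) gives $\mathbb E[h(p)\mathbf 1_U]\ge H(x)$.

Sum $g_2$ over the first $k$ updates on a single task. The sum is at most $1-p-h(p)$ on $U$; this bound is positive, so it also covers tasks that have not yet moved. The sum is at most zero on $U'$ and at most $1-p$ on $W_k$. It equals $-p$ on $W_{k+1}\setminus W_k$ and vanishes elsewhere. Its expectation is positive, so

$$\mathbb E[p\mathbf 1_{E_{k+1}}]\le\mu(E_k)-H(x).$$

Starting from $\mu(E_1)=x$, induction with Lemma 1(1) gives $\mu(E_k)\le x_k$ and, for $k\ge2$, $\mathbb E[h(p)\mathbf 1_{E_k}]\le H(x_k)$. Consequently,

$$\mathbb E[h(p)\mathbf 1_{W_K}]\le H(x_K)-H(x).$$

This also holds for $K=1$, when both sides vanish.

Only tasks in $E_K\cup U'$ can finish above their initial value. Choose $y$ with $F(y)=\mathbb E[(1-p)\mathbf 1_{E_K\cup U'}]$. The gain exceeds the total discount, so Lemma 1(2) gives

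$$F(y)\ge J(p_K)-J(p)>\mathbb E[h(p)\mathbf 1_{U\cup U'}]\ge H(y)-\bigl(H(x_K)-H(x)\bigr).$$

The gain is therefore at most $\Gamma(H(x_K)-H(x))$. ∎

**Proof of Corollary 1.** For $y\ge\sigma$, we have $S(y)=(1-\nu)(y-\sigma)$, $H(y)=2\nu S(y)$, and $F(y)=\sigma+\nu(y-\sigma)$. Hence

$$\Gamma(s)=\min\Bigl\{1-J(p),\ \frac{2\sigma(1-\nu)+s}{1-2\nu}\Bigr\}.$$

In Theorem 2, $s=2\nu B$ unless $S^{-1}(B)=1$. In Theorem 3, the best choice is $x=\sigma$, because $H$ vanishes on $[0,\sigma]$. Unless $x_K=1$, the recursion is $x_{k+1}=\sigma+x_k/(1-\nu)$, which gives

$$s=H(x_K)=2\sigma(1-\nu)\bigl((1-\nu)^{1-K}-1\bigr).$$

In either exceptional case, the stated value of $s$ is at least $H(1)$, and both sides of the claimed formula equal one. ∎

**Proof of Theorem 4.** Write $v(a)=a(1-a)$. An upward move from $a$ to $b\le a+\eta$ has discount at least $\int_a^b2(z-\eta)_+\,dz$. On a task with $p_K\ge p$, the upward moves cover $[p,p_K]$, so their discounts total at least $p_K^2-p^2-2\eta$. The sum of $g_2$ on that task is then at most $v(p_K)-v(p)+2\eta$.

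On a task with $p_K<p$, the sum is at most $p_K-p\le\min\{0,\,v(p_K)-v(p)\}$. Taking expectations proves Eq. (5). It also proves $\mathbb Ev(q)\ge\mathbb Ev(p)-2\eta$ for $q=\max(p,p_K)$.

Since $\sigma>0$, the function $c\mapsto\mathbb Ev(\max(p,c))$ is continuous and strictly decreasing on $[1/2,1]$. It exceeds $\mathbb Ev(p)$ at $1/2$ and vanishes at one. Thus $c$ exists and is unique.

Put $q^*=\max(p,c)$. Wherever $q^*>c$, we have $q\ge q^*$. Concavity therefore gives

$$v(q)-v(q^*)\le(1-2q^*)(q-q^*)\le(1-2c)(q-q^*).$$

Taking expectations yields $J(p_K)\le J(q)\le J(q^*)+2\eta/(2c-1)$.

For the lower bound, interpolate linearly from $p$ to $q^*$ in at least $\max(2,1/\eta)$ equal steps. For $a\le b$, we have $g_2(a,b)\ge v(b)-v(a)$, so the total margin is nonnegative. Apply Lemma 3(2). ∎

## Appendix D: Validation Cost

For a proposed update, let $X$ be the value of $g_2$ on a random task, and put $M=\mathbb EX$ and $Q=\mathbb EX^2$. Call the update *narrow* if $0<M\le20uQ$ and $Q\le2u$.

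**Lemma 4.** *For the agent of Section 4.4, every 2-certified chain with gain $\gamma\ge u/2$ contains at least $1/(40u)$ narrow updates.*

*Proof.* Each update increases reward from a level of at least $1-u$. Hence $Q\le\mathbb E|d|\le2\mathbb Ed_+\le2u$.

Let $m$ be the minimum profile and $U=\{p=1-\nu<p_K\}$. On $U$ we have $p_K-p\le\nu$, and $\mathbb E[(p_K-p)\mathbf 1_U]\ge\gamma-\sigma$. Eq. (2) gives

$$\gamma>2(1-\nu)(\gamma-\sigma)-2\nu\,\mathbb E[(p-m)\mathbf 1_U].$$

Since $\gamma\ge\nu/2$ and $\sigma=\nu/10$, it follows that $\mathbb E[(p-m)\mathbf 1_U]\ge0.15-\nu/2\ge0.145$.

For every move, $(b^2-a^2)_+\le g_2(a,b)^2+6a(b-a)_+$. The chain's total discount is below $\gamma\le u\le0.011$. Also, $p_K^2-m^2\ge p(p-m)$ on $U$. Therefore

$$\sum_kQ_k\ge\mathbb E[p_K^2-m^2]-3u\ge0.99\cdot0.145-0.033>0.1.$$

The margins sum to at most $u$, so updates that are not narrow contribute at most $1/20$ to this sum. Each narrow update contributes at most $2u$. ∎

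**Proof of Theorem 5.** *Lower bound.* Condition on a history whose round-$k$ candidate is narrow. Then

$$\operatorname{Var}X\ge Q(1-800u^3)\ge0.99Q,\qquad \lambda:=M/\operatorname{Var}X<1/4.$$

Let $\mu'$ have density $1-\lambda(X-M)$ with respect to $\mu$. This is a probability distribution, and the margin under it is zero. Since $-\log(1-z)\le z+z^2$ for $|z|\le1/2$,

$$\mathrm{KL}(\mu\Vert\mu')\le M^2/\operatorname{Var}X\le810u^3.$$

Let $\pi_k$ be the conditional adoption probability and $n_k$ the conditional expected number of tasks, both under $\mu$. Agent runs have the same law given the tasks under either distribution. By the chain rule, the round's transcripts have divergence at most $810u^3n_k$.

For $s>0$, apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\Vert P')+\log\mathbb E_{P'}e^f$ with $f=\log(1+s)\mathbf 1_{\{\text{adopt}\}}$. This gives

$$\pi_k\log(1+s)\le810u^3n_k+s\beta_k. \tag{6}$$

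With probability at least $1/2-\beta\ge3/8$, the protocol reaches its target and every adopted update is certified. By Lemma 4, the expected number of adopted narrow updates is at least $3/(320u)$.

Take $s=1/(320u\beta)>2$, so that $\log(1+s)>1$. Sum Eq. (6) over rounds with narrow candidates and take expectations:

$$810u^3\,\mathbb EN\ge\frac{3\log(1+s)-1}{320u}\ge\frac{\log(1+s)}{160u}.$$

Since $\log(1/(u\beta))=\log(320s)\le7\log(1+s)$, the lower bound follows.

*Upper bound.* Let $K=\lceil u/(2\sigma\nu)\rceil\le5.5/\nu+1$. Choose disjoint sets $E_0=\{p=0\},E_1,\dots,E_K$, each of mass $\sigma$. Their total mass is below one. Update $k$ raises $E_{k-1}$ from zero to one and lowers $E_k$ to zero. Its gain and margin both equal $\sigma\nu$, and $Q\le2\sigma$. The total gain is at least $u/2$.

In each round, adopt as soon as $\prod_i(1+\nu X_i/4)\ge K/\beta$. Under any distribution with $M\le0$, this product is a nonnegative supermartingale. Ville's inequality bounds the adoption probability by $\beta/K$. Under $\mu$,

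$$\mathbb E\log(1+\nu X/4)\ge\nu M/4-\nu^2Q/16\ge\sigma\nu^2/8.$$

The test therefore adopts almost surely. By Wald's identity, it uses at most $8(\log(K/\beta)+1)/(\sigma\nu^2)$ tasks in expectation. Summing over the $K$ rounds gives the upper bound. ∎

For the direct comparison, run each agent once per task, obtaining current and candidate rewards $Y_i,Y_i'$. Adopt when $\prod_i(1+(Y_i'-Y_i)/2)\ge1/\beta$. By Ville's inequality, a non-improving candidate is adopted with probability at most $\beta$. For $q\equiv1$, the logarithm has drift $u\log(3/2)$, so the expected number of tasks is $O(u^{-1}\log(1/\beta))$.

## Appendix E: Composition

**Proof of Proposition 2.** If $d\ge0$ and $\mathbb Ed>0$, then $\mathbb E[(1-p)d]>0$, which proves the first claim.

Any accepted update has $(\kappa-1)\mathbb Ed_-<\mathbb Ed$. Summing and using $\mathcal V_K=J(p_K)-J(p)+2\mathcal R$ proves the second claim.

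For transitivity, let $\kappa\ge2$ and $g(a,b)=(1-a)(b-a)_+-\kappa(a-b)_+$. We show that $g(a,c)\ge g(a,b)+g(b,c)$.

- If $b\le a$, this holds because $g(\cdot,c)$ has slope at least $-\kappa$. Its slope at $z<c$ is $2z-1-c\ge-2$, and at $z>c$ it is $-\kappa$.
- If $a\le b\le c$, it holds because $(1-a)(c-b)\ge(1-b)(c-b)$.
- If $c<b$, it holds because $g(a,\cdot)$ has slope at most $\kappa$.

Taking expectations proves transitivity.

For $1\le\kappa<2$, choose $0<a<2-\kappa$. Take three task groups with paths

$$0\to1\to1,\qquad a\to0\to1,\qquad 1\to1\to0,$$

and masses proportional to $\kappa a+\epsilon$, $1$, and $(1-\epsilon)/\kappa$. Up to the common normalization, each of the two updates has $M^\kappa=\epsilon$. The direct update has $M^\kappa=2\epsilon-a(2-\kappa-a)$, which is negative for small $\epsilon>0$. ∎
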